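# When calmness implies an error bound for convex constrained systems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be a set-valued mapping between Banach spaces with closed convex graph. Calmness of $y\mapsto C\cap S^{-1}(y)$ controls the distance to the solution set at points of $C$, while an error bound also controls it outside $C$. We characterize, in primal and dual terms, the mappings $S$ for which the two properties are equivalent at a given point for every closed convex $C$. We compute the exact threshold above which the calmness modulus is preserved, and give a global characterization when $S^{-1}(\bar y)$ is bounded. For Lipschitz residuals, we find the best error bound implied by calmness in each Banach space of dimension at least two. Applications concern convex inequalities and pairs of convex sets.

**Keywords:** calmness, error bounds, constrained convex system, coderivative, norms of projections.

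## 1. Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $S\colon X\rightrightarrows Y$ has closed convex graph, and $(\bar x,\bar y)\in\operatorname{gr}S$. By a *constraint set* we mean a closed convex set $C\subset X$ containing $\bar x$. It determines the system

$$M_C(y)=C\cap S^{-1}(y).\tag{1}$$

Write $M=M_C(\bar y)$ for the solution set and $\phi(x)=d(\bar y,S(x))$ for the residual. Following Song (2007), the system has a *local error bound* at $(\bar y,\bar x)$ if, for some $\gamma,\delta>0$,

$$d(x,M)\le\gamma\max\{d(x,C),\phi(x)\}\quad\text{for all }x\in B(\bar x,\delta).\tag{2}$$

The bound is *global* if it holds on all of $X$. By a result of Song (2006), $M_C$ is *calm* at $(\bar y,\bar x)$ exactly when, for some $\beta,\delta>0$,

$$d(x,M)\le\beta\phi(x)\quad\text{for all }x\in C\cap B(\bar x,\delta).\tag{3}$$

Each property has its own literature. Error bounds for constrained convex systems were characterized by Lewis and Pang (1998), Song (2007), and Zheng and Ng (2007). Criteria for calmness were given by Henrion and Jourani (2002), Henrion and Outrata (2005), and Song (2006).

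Plainly (2) implies (3), and Song (2007) notes that they coincide when $C=X$. In general they differ. For example, let $S(x)=\{\bar y\}$ on a disc and $S(x)=\emptyset$ elsewhere, and let $C$ be a tangent line.

Two standard arguments lead from (3) to (2). One is the convexity argument of Robinson (1976), which applies when $C$ meets the interior of $\operatorname{dom}S$. The other is the triangle inequality, which for an $L$-Lipschitz residual gives

$$d(x,M)\le(1+L\beta)\,d(x,C)+\beta\phi(x)\tag{4}$$

near $\bar x$; see Kruger, Luke and Thao (2018) for pairs of sets.

We ask for which $S$ calmness implies an error bound whatever the constraint set, and what the best resulting bound is. To our knowledge, these questions have not been studied.

Theorem 1 answers the first. The implication holds for every $C$ exactly when either the coderivative of $S$ at $(\bar x,\bar y)$ is surjective, or $\operatorname{dom}S$ has interior points and each nonzero normal to it at $\bar x$ is interior to the range of the coderivative. Theorem 2 is a quantitative form of this result. Theorem 3 is a global form for bounded $S^{-1}(\bar y)$.

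Theorem 4 answers the second question for Lipschitz residuals and $\dim X\ge2$: the worst systems consist of a line and one linear equation. For $L\beta\ge1$, the optimal replacement for $1+L\beta$ in (4) is the supremum of $\|I-P\|$ over rank-one projections with $\|P\|\le L\beta$. In Hilbert spaces it equals $L\beta$. Section 4 applies these results to convex inequalities and pairs of sets.

## 2. Notation and basic results

Balls are closed, $B(\bar x,\infty)=X$, and $B_X$, $B_{X^*}$ are the unit balls. We use the conventions $d(y,\emptyset)=\infty$, $1/0=\infty$ and $1/\infty=0$. The tangent and normal cones of a convex set $A$ are $T_A(x)$ and $N_A(x)$.

The contingent derivative $DS=DS(\bar x,\bar y)$ is the mapping with graph $T_{\operatorname{gr}S}(\bar x,\bar y)$. The coderivative is

$$D^*S(y^*)=\{x^*\mid(x^*,-y^*)\in N_{\operatorname{gr}S}(\bar x,\bar y)\}.$$

In proofs we translate so that $(\bar x,\bar y)=(0,0)$.

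We use two classical theorems.

* *Robinson–Ursescu* (Robinson, 1976; Ursescu, 1975). If $x_0$ is in the algebraic interior of $\operatorname{dom}S$ and $y_0\in S(x_0)$, then $x_0\in\operatorname{int}S^{-1}(B(y_0,1))$. Hence $x_0\in\operatorname{int}\operatorname{dom}S$, and $\phi$ is bounded near $x_0$.
* *Bishop–Phelps–Bollobás* (Bollobás, 1970). For each $\varepsilon>0$ there is $\eta>0$ such that any unit vectors $e\in X$, $e^*\in X^*$ with $\langle e^*,e\rangle>1-\eta$ are within $\varepsilon$ of unit vectors $e_1$, $e_1^*$ with $\langle e_1^*,e_1\rangle=1$.

The following facts are contained in Lemmas 1 and 2 of Song (2007).

**LEMMA 1** (a) *Let $A\ni\bar x$ be closed and convex, $c\notin A$ and $\sigma\in(0,1)$. There are $u\in A$ and a unit vector $u^*\in N_A(u)$ with $\|u-\bar x\|\le3\|c-\bar x\|$ and $\langle u^*,c-u\rangle\ge\sigma\|c-u\|$.*

(b) *The function $\phi$ is convex and $\partial\phi(\bar x)=D^*S(B_{Y^*})$.*

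Put

$$N=N_{\operatorname{dom}S}(\bar x)=D^*S(0),\qquad R=D^*S(Y^*),$$

$$\Sigma=\begin{cases}N\setminus\{0\}&\text{if }\operatorname{int}\operatorname{dom}S\ne\emptyset,\\ \{0\}&\text{otherwise.}\end{cases}$$

Thus $\Sigma$ is empty exactly when $\bar x\in\operatorname{int}\operatorname{dom}S$. Note that $0\in\partial\phi(\bar x)$ and $\partial\phi(\bar x)+N\subset\partial\phi(\bar x)$. For $x^*\in N$ define

$$r(x^*)=\sup\{r\ge0\mid\lambda x^*+rB_{X^*}\subset\partial\phi(\bar x)\text{ for some }\lambda\ge0\}.\tag{5}$$

By the definition of a subgradient, the inclusion in (5) is equivalent to

$$r\|x-\bar x\|\le\phi(x)-\lambda\langle x^*,x-\bar x\rangle\quad\text{for all }x\in X.\tag{6}$$

**LEMMA 2** *For $x^*\in N$, the following are equivalent:*

(a) $r(x^*)>0$;

(b) $x^*\in\operatorname{int}R$;

(c) *for some $\gamma>0$,*

$$\|h\|\le\gamma\max\{|\langle x^*,h\rangle|,\ d(0,DS(h))\}\quad\text{for all }h\in X.\tag{7}$$

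*Proof.* Let $G=\partial\phi(0)$, so that $R=\bigcup_{k\ge1}kG$. Since $G+N\subset G$, we may take $\lambda>0$ in (5). Hence (a) implies (b).

Assume (b). The closed convex sets $A_k=kG-x^*$ increase, so the sets $A_k\cap(-A_k)$ cover a neighborhood of $0$. By Baire's theorem one of them has an interior point. Being convex and symmetric, it is a neighborhood of $0$. This gives (a).

Finally, (6) says that $r\|x\|\le\|y\|+\lambda|\langle x^*,x\rangle|$ on $\operatorname{gr}S$. This inequality holds on $\operatorname{gr}S$ if and only if it holds on the closed conic hull $\operatorname{gr}DS$. Thus (a) and (c) are equivalent. ■

Let $\operatorname{clm}(C)$ be the infimum of all $\beta>0$ for which (3) holds with some $\delta>0$. Let $\operatorname{erb}(C)$ be the infimum of all $\beta>0$ for which there is $\alpha>0$ with

$$d(x,M)\le\alpha\,d(x,C)+\beta\phi(x)\quad\text{for all }x\text{ near }\bar x.\tag{8}$$

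Then $\operatorname{clm}(C)\le\operatorname{erb}(C)$. Calmness means that the first number is finite, and a local error bound means that the second is finite. Part (a) of the next lemma is the Robinson-type argument mentioned in the introduction.

**LEMMA 3** *Let $C$ be a constraint set.*

(a) *If $C$ meets $\operatorname{int}\operatorname{dom}S$, then $\operatorname{erb}(C)=\operatorname{clm}(C)$. If, in addition, $M$ is bounded and (3) holds with $\delta=\infty$, there is a global error bound.*

(b) *If $C$ does not meet $\operatorname{int}\operatorname{dom}S$, some $x^*\in\Sigma$ is nonnegative on $C-\bar x$. For each such $x^*$ we have $\operatorname{erb}(C)\le1/r(x^*)$, and there is a global error bound if $r(x^*)>0$.*

*Proof.* (a) Choose $x_0\in C$ and $\rho,K>0$ with $\phi\le K$ on $B(x_0,\rho)$, and assume (3). For $x\notin C$, take $c\in C$ with $a:=\|x-c\|\le\|x\|$. Put $s=a/(\rho+a)$ and

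$$z=(1-s)c+sx_0=(1-s)x+s\Big(x_0+\frac{\rho}{a}(c-x)\Big).$$

Then $z\in C$, $\phi(z)\le\phi(x)+sK$ and $\|z-x\|\le s(\|x-x_0\|+\rho)$. For $x$ near $0$, inequality (3) therefore applies at $z$. Using $s\le a/\rho$ and letting $a\to d(x,C)$, we obtain

$$d(x,M)\le\frac{\|x-x_0\|+\rho+\beta K}{\rho}\,d(x,C)+\beta\phi(x).\tag{9}$$

This proves the first assertion.

If $\delta=\infty$, then (9) holds everywhere. If $M$ is also bounded, the inequality in (8) holds with a single $\alpha$ on $\{d(\cdot,M)\le1\}$. For $x\notin M$, put $s=1/(1+d(x,M))$ and apply it at $m+s(x-m)$, where $m\in M$ and $\|x-m\|\le1/s$. Convexity gives

$$d(x,M)-(1-s)\|x-m\|\le s\,[\alpha\,d(x,C)+\beta\phi(x)].$$

Let $\|x-m\|\to d(x,M)$ and divide by $s$.

(b) If $\operatorname{int}\operatorname{dom}S\ne\emptyset$, separate this set from $C$ to obtain $x^*$. Otherwise take $x^*=0$. Since $x^*\ge0$ on $C$, we have $-\langle x^*,x\rangle\le\|x^*\|\,d(x,C)$. For $0<r<r(x^*)$, inequality (6) yields

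$$r\,d(x,M)\le r\|x\|\le\phi(x)+\lambda\|x^*\|\,d(x,C)\quad\text{for all }x\in X.\qquad■$$

The next lemma shows that the bound in (b) is attained by a system that is trivially calm.

**LEMMA 4** *For each $x^*\in\Sigma$ there is a compact convex set $C$ with*

$$C\cap\operatorname{dom}S=\{\bar x\},\qquad\operatorname{clm}(C)=0,\qquad\operatorname{erb}(C)=1/r(x^*).$$

*Proof.* Put $r_0=r(x^*)$. If $r_0=\infty$, take $C=\{0\}$. Otherwise (6) fails for $r=r_0+1/n$ and $\lambda=n$. Hence there are $(x_n,y_n)\in\operatorname{gr}S$, $n\ge1$, with

$$\|y_n\|+n|\langle x^*,x_n\rangle|<(r_0+1/n)\|x_n\|.\tag{10}$$

Multiplying each pair by a small positive number, we may assume that $\|x_n\|\le2^{-n}$ and $2^n(x_n,y_n)\in\operatorname{gr}S$. For $(a_n)\in[0,1]^{\mathbb N}$, the series $\sum a_n(x_n,y_n)$ converges absolutely. Its partial sums are convex combinations of the origin and the points $2^n(x_n,y_n)$. Since the graph is closed,

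$$\sum a_nx_n\in\operatorname{dom}S\quad\text{for all }(a_n)\in[0,1]^{\mathbb N}.\tag{11}$$

Put $\varepsilon_n=(r_0+1)\|x_n\|/n$, so that $\varepsilon_n>|\langle x^*,x_n\rangle|$. For a vector $w$ to be chosen, let

$$C=\Big\{\sum a_n(x_n+\varepsilon_nw)\ \Big|\ (a_n)\in[0,1]^{\mathbb N}\Big\}.$$

This set is convex and compact, being a continuous affine image of $[0,1]^{\mathbb N}$. We choose $w$ so that $C\cap\operatorname{dom}S=\{0\}$.

If $x^*\ne0$, take $w$ with $\langle x^*,w\rangle=1$. Then $x^*$ is positive on $C\setminus\{0\}$ and nonpositive on $\operatorname{dom}S$, as required.

If $x^*=0$, then $\operatorname{dom}S$ has empty interior, and hence empty algebraic interior. The point $z=\frac12\sum x_n$ belongs to this convex set, so there is $w$ with $z+sw\notin\operatorname{dom}S$ for all $s>0$. Suppose that $\sum a_n(x_n+\varepsilon_nw)\in\operatorname{dom}S$. Its midpoint with $\sum(1-a_n)x_n$ is

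$$z+\tfrac12\Big(\sum a_n\varepsilon_n\Big)w,$$

and lies in $\operatorname{dom}S$ by (11). Therefore every $a_n$ is zero.

In both cases $M=\{0\}$ and $\phi=\infty$ on $C\setminus\{0\}$, so $\operatorname{clm}(C)=0$. Lemma 3(b) gives $\operatorname{erb}(C)\le1/r_0$. Conversely, evaluate (8) at $x_n$ for large $n$. By (10) and $d(x_n,C)\le\varepsilon_n\|w\|$,

$$1\le\alpha(r_0+1)\|w\|/n+\beta(r_0+1/n).$$

Hence (8) forces $\beta r_0\ge1$. ■

For the Lipschitz case, assume $\dim X\ge2$. For $t\ge1$ let

$$\Pi_t=\{(e,e^*)\in X\times X^*\mid\|e\|=1=\langle e^*,e\rangle,\ \|e^*\|\le t\}.$$

The operators $Pv=\langle e^*,v\rangle e$ with $(e,e^*)\in\Pi_t$ are exactly the rank-one projections of norm at most $t$. Define

$$\Gamma_t(a,b)=\sup\{\|a(I-P)v+be\|\mid(e,e^*)\in\Pi_t,\ v\in B_X\},$$

$$\kappa_X(t)=\Gamma_t(1,0)=\sup\{\|I-P\|\mid(e,e^*)\in\Pi_t\}.$$

The function $\Gamma_t$ is a norm on $\mathbb R^2$ that is even in each variable. It is therefore nondecreasing in $a,b\ge0$. Moreover, $\Gamma_t(0,1)=1$ and $1\le\kappa_X(t)\le1+t$.

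**LEMMA 5** *Let $a,b\ge0$ and $t\ge1$. Then $\Gamma_s(a,b)\to\Gamma_t(a,b)$ as $s\downarrow t$. If $X$ is a Hilbert space, then*

$$\Gamma_t(a,b)^2=a^2+\big(b+a\sqrt{t^2-1}\big)^2,\qquad\kappa_X(t)=t.\tag{12}$$

*Proof.* For the limit it suffices to approximate the pairs of $\Pi_s$, uniformly as $s\downarrow t$, by pairs of $\Pi_t$. Let $(e,e^*)\in\Pi_s$. If $t>1$, choose $e_0^*$ with $(e,e_0^*)\in\Pi_1$ and replace $e^*$ by $(1-\lambda)e^*+\lambda e_0^*$, where $\lambda=(s-t)/(s-1)$. If $t=1$, apply the Bishop–Phelps–Bollobás theorem to $e$ and $e^*/\|e^*\|$.

In a Hilbert space, $(e,e^*)\in\Pi_t$ means that $\|e\|=1$ and $e^*=e+w$, with $w\perp e$ and $\|w\|\le\sqrt{t^2-1}$. If $v'$ is the component of $v$ orthogonal to $e$, then

$$\|a(I-P)v+be\|^2=a^2\|v'\|^2+(b-a\langle w,v'\rangle)^2.$$

Maximizing over $v'$ and $w$ gives (12). ■

## 3. Main results

We begin with the mappings for which calmness and the local error bound always agree. Both properties are understood at $(\bar y,\bar x)$.

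**THEOREM 1** *Let $S$ be a closed convex mapping between Banach spaces and let $(\bar x,\bar y)\in\operatorname{gr}S$. The following are equivalent:*

(i) *for every constraint set $C$, calmness of $M_C$ implies a local error bound;*

(ii) *$M_C$ has a local error bound for every compact convex $C$ with $C\cap\operatorname{dom}S=\{\bar x\}$;*

(iii) *either $D^*S(Y^*)=X^*$, or $\operatorname{int}\operatorname{dom}S\neq\emptyset$ and*

$$D^*S(0)\setminus\{0\}\subset\operatorname{int}D^*S(Y^*);$$

(iv) *for every $x^*\in\Sigma$, inequality (7) holds with some $\gamma>0$.*

*If $\dim X<\infty$, these statements are also equivalent to*

(v) *every $h\ne0$ with $0\in DS(h)$ belongs to $\operatorname{int}T_{\operatorname{dom}S}(\bar x)$.*

*Proof.* Since $R$ is a cone, (iii) says that $\Sigma\subset\operatorname{int}R$. By Lemma 2, each of (iii) and (iv) is thus equivalent to $r(x^*)>0$ for all $x^*\in\Sigma$.

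(i) ⇒ (ii). For such a set $C$, we have $\phi=\infty$ on $C\setminus\{0\}$, so (3) holds.

(ii) ⇒ (iii). If $r(x^*)=0$ for some $x^*\in\Sigma$, the set in Lemma 4 contradicts (ii).

(iii) ⇒ (i). Apply part (a) or part (b) of Lemma 3, according as $C$ meets $\operatorname{int}\operatorname{dom}S$ or not.

(iv) ⇔ (v). The unit sphere of $X$ is compact and $\operatorname{gr}DS$ is closed. Hence (7) holds for some $\gamma$ exactly when no $h\ne0$ satisfies both $0\in DS(h)$ and $\langle x^*,h\rangle=0$. Every $h$ with $0\in DS(h)$ lies in $T=T_{\operatorname{dom}S}(0)$.

If $\operatorname{dom}S$ has empty interior, so does $T$, and both conditions say that $0\in DS(h)$ implies $h=0$. Otherwise, a point of $T$ is interior exactly when no element of $N\setminus\{0\}$ vanishes at it. ■

**REMARK 1** The criteria of Song (2007) and of Zheng and Ng (2007) for (2) concern one given $C$ and involve the solutions near $\bar x$. Conditions (iii)–(v) involve derivatives at a single point and settle the question for all $C$ at once.

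For a closed linear operator $A$, condition (iv) holds exactly when $A$ is everywhere defined or bounded below. Indeed, $DS=A$, and a proper subspace has empty interior. An injective unbounded closed operator that is not bounded below therefore shows that (v) is insufficient in infinite dimensions.

If we fix $C$ and vary $S$ instead, the case $C=X$ turns out to be essentially the only one.

**COROLLARY 1** *Let $\dim X\ge2$ and let $C$ be a constraint set. Calmness of $M_C$ implies a local error bound for every closed convex $S$ with $\bar y\in S(\bar x)$ if and only if $\bar x\in\operatorname{int}C$ or $C=\{\bar x\}$.*

*Proof.* Sufficiency is immediate. For necessity we first observe that

$$\text{(iii) fails if }R=N,\ \operatorname{dom}S\ne\{\bar x\}\text{ and }\bar x\notin\operatorname{int}\operatorname{dom}S.\tag{13}$$

Indeed, $N\ne X^*$. If $\operatorname{dom}S$ has interior points, then $N\setminus\{0\}$ is a nonempty, proper, relatively closed subset of the connected set $X^*\setminus\{0\}$, so it is not open.

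Now suppose that $C\ne\{0\}$ and $0\notin\operatorname{int}C$. Apply (13) and Theorem 1 to the mapping with graph $C\times\{0\}$. We obtain a compact convex $Q$ with $Q\cap C=\{0\}$ and points $x_n\in C$ with $x_n\to0$ and $d(x_n,Q)<\|x_n\|/n$.

Let $S$ have graph $Q\times\{0\}$. Then $M_C$ is calm. Points $q_n\in Q$ nearest to $x_n$ satisfy $q_n\to0$ and $d(q_n,C)/\|q_n\|\to0$, so (2) fails. ■

We next determine when the calmness modulus itself is preserved.

**THEOREM 2** *In the setting of Theorem 1, let $\tau=\sup\{1/r(x^*)\mid x^*\in\Sigma\}$, with $\tau=0$ if $\Sigma=\emptyset$. Then every constraint set satisfies*

$$\operatorname{clm}(C)\le\operatorname{erb}(C)\le\max\{\operatorname{clm}(C),\tau\},$$

*and $\tau$ is the least element of $[0,\infty]$ with this property. In particular, the two moduli agree for all $C$ exactly when $r(x^*)=\infty$ for all $x^*\in\Sigma$.*

*Proof.* Lemma 3 gives the upper estimate. By Lemma 4, any admissible replacement for $\tau$ is at least $1/r(x^*)$ for each $x^*\in\Sigma$. ■

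**THEOREM 3** *Let $S$ be a closed convex mapping between Banach spaces, with $S^{-1}(\bar y)$ nonempty and bounded. The following are equivalent:*

(i) *whenever a closed convex set $C$ meets $S^{-1}(\bar y)$ and $d(\cdot,M)\le\beta\phi$ on $C$ for some $\beta>0$, the system $M_C$ has a global error bound at $\bar y$;*

(ii) *condition* (iii) *of Theorem 1 holds at every $\bar x\in S^{-1}(\bar y)$.*

*Proof.* Statement (i) implies condition (ii) of Theorem 1 at each such $\bar x$. Conversely, given $C$, choose $\bar x\in M$ and apply the global assertions of Lemma 3. ■

Example 2 below shows that boundedness cannot be dropped. We now turn to the optimal form of (4).

**THEOREM 4** *Let $\dim X\ge2$, $\delta\in(0,\infty]$, and $L,\beta>0$ with $t:=L\beta\ge1$. Suppose that $\phi$ is finite and $L$-Lipschitz on $B(\bar x,\delta)$ and that (3) holds. Then, for all $x\in B(\bar x,\delta/7)$,*

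$$d(x,M)\le\Gamma_t\big(d(x,C),\beta\phi(x)\big)\le\kappa_X(t)\,d(x,C)+\beta\phi(x).\tag{14}$$

*The first estimate is optimal in every $X$. For all $a,b\ge0$, the number $\Gamma_t(a,b)$ is the supremum of $d(x,M)$ over all systems in $X$ satisfying the hypotheses with $\delta=\infty$ and all $x$ with $d(x,C)\le a$ and $\beta\phi(x)\le b$. The supremum is unchanged if $C$ is required to be a line and $S$ a linear functional.*

*Proof.* Fix $x\in B(0,\delta/7)$ and $c\in C$ with $a:=\|x-c\|\le\|x\|$. We show that

$$d(x,M)\le\Gamma_t(a,\beta\phi(x)).\tag{15}$$

If $c\in M$, this follows from $\kappa_X(t)\ge1$. Otherwise fix $\sigma\in(0,1)$ and apply Lemma 1(a) to $M$ and the point $c$. We obtain $u\in M$ with $\|u\|\le6\delta/7$ and a unit normal $u^*\in N_M(u)$ with $\langle u^*,e\rangle\ge\sigma$, where $e=(c-u)/\|c-u\|$.

For $0<s\le\|c-u\|$, the point $u+se$ lies in $C\cap B(0,\delta)$. Hence

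$$\sigma s\le d(u+se,M)\le\beta\phi(u+se).$$

Since $\phi(u)=0$, the directional derivative satisfies $\phi'(u,e)\ge\sigma/\beta$. As $\phi$ is convex and $L$-Lipschitz near $u$, there is $g^*\in\partial\phi(u)$ with $\|g^*\|\le L$ and $\langle g^*,e\rangle\ge\sigma/\beta$.

Put $e^*=g^*/\langle g^*,e\rangle$. Then $(e,e^*)\in\Pi_{t/\sigma}$, and the associated projection satisfies $(I-P)(c-u)=0$. Let $b=\langle e^*,x-u\rangle$.

If $b\ge0$, the subgradient inequality gives $b\le\beta\phi(x)/\sigma$. Since $x-u=(I-P)(x-c)+be$,

$$\|x-u\|\le\Gamma_{t/\sigma}\big(a,\beta\phi(x)/\sigma\big).\tag{16}$$

If $b<0$, use $\langle e^*,c-u\rangle>0$ to find $z=c+\lambda(x-c)$, $0<\lambda<1$, with $\langle e^*,z-u\rangle=0$. Then $z-u=(I-P)(z-u)=\lambda(I-P)(x-c)$. Consequently

$$\|x-u\|\le\|x-z\|+\|z-u\|\le(1-\lambda)a+\lambda\kappa_X(t/\sigma)a\le\Gamma_{t/\sigma}(a,0),$$

and (16) holds again.

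Thus $d(x,M)\le\sigma^{-1}\Gamma_{t/\sigma}(a,\beta\phi(x))$. Letting $\sigma\uparrow1$ and using Lemma 5 proves (15). Letting $a\to d(x,C)$ gives the first inequality in (14). The second is the triangle inequality for $\Gamma_t$.

For optimality, take $(e,e^*)\in\Pi_t$, $C=\mathbb Re$, $Y=\mathbb R$ and $S(x)=\{\langle e^*,x\rangle/\beta\}$. Then $M=\{0\}$, $\phi$ is $L$-Lipschitz, and $\|x\|=\beta\phi(x)$ on $C$. For $v\in B_X$, the point $x=a(I-P)v+be$ satisfies $d(x,C)\le a$ and $\beta\phi(x)=b$. The supremum of the norms of these points is $\Gamma_t(a,b)$. ■

In particular, the least $\gamma$ in (2) that serves for all these systems is $\Gamma_{L\beta}(1,\beta)$.

**COROLLARY 2** *If $X$ is a Hilbert space, the hypotheses of Theorem 4 imply*

$$d(x,M)\le\beta\,[\,L\,d(x,C)+\phi(x)\,]\quad\text{for all }x\in B(\bar x,\delta/7).\tag{17}$$

*Conversely, if $\dim X\ge3$ and these hypotheses always imply (17), then the norm of $X$ comes from an inner product.*

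*Proof.* The first assertion follows from (12) and (14). For the converse, take $L=\beta=1$. The optimality statement in Theorem 4 gives $\kappa_X(1)=1$.

Suppose that a unit vector $e$ is Birkhoff orthogonal to $v$, that is, $\|e+sv\|\ge1$ for all $s\in\mathbb R$. By the Hahn–Banach theorem there is $e^*$ with $(e,e^*)\in\Pi_1$ and $\langle e^*,v\rangle=0$. Then

$$\|v\|=\|(I-P)(v+se)\|\le\|v+se\|\quad\text{for all }s\in\mathbb R.$$

Thus Birkhoff orthogonality is symmetric. In dimension at least three this characterizes inner product spaces (James, 1947). ■

**REMARK 2** The identity $\|I-P\|=\|P\|$ for nontrivial projections in Hilbert spaces is classical; see Szyld (2006). Xu and Zikatanov (2003) used it to remove an additive $1$ from the constant in Petrov–Galerkin estimates, and Stern (2015) gave a Banach space version of their result. The idea of using $\|I-P\|$ comes from that linear theory. In Theorem 4 no projection is given in advance: one is constructed for each $x$ from a subgradient.

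**REMARK 3** Estimate (4) is optimal in $\ell_\infty^2$. To see this, take $e=(1,1)$, $e^*=\frac12(1+t,1-t)$ and $v=(-1,1)$, which give $\kappa_X(t)=1+t$.

For $X=L_p[0,1]$, with $1<p<\infty$ and $1/p+1/q=1$,

$$\kappa_X(1)=\max_{0<s<1}\big(s^{p-1}+(1-s)^{p-1}\big)^{1/p}\big(s^{q-1}+(1-s)^{q-1}\big)^{1/q}.$$

Indeed, for $(e,e^*)\in\Pi_1$, division by $e$ on its support transforms $P$ isometrically into the expectation $E$ for the probability density $|e|^p$. Off the support, $I-P$ acts as the identity. The displayed number bounds $\|I-E\|$ on every probability space, with equality for Lebesgue measure (Franchetti, 1990; see Section 1 of Shargorodsky and Sharia, 2020).

## 4. Applications to convex inequalities and pairs of sets

Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Take $S(x)=[f(x),\infty)$ and $\bar y=0$. Then $M=\{x\in C\mid f(x)\le0\}$ and $\phi=\max\{f,0\}$. The singular subdifferential is $\partial^\infty f(\bar x)=N_{\operatorname{dom}f}(\bar x)$.

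**THEOREM 5** *Let $\dim X\ge2$ and $f(\bar x)=0$. Calmness implies a local error bound for every constraint set if and only if one of the following holds:*

(a) $0\in\operatorname{int}\partial f(\bar x)$;

(b) *$\operatorname{int}\operatorname{dom}f\ne\emptyset$, and each nonzero element of $\partial^\infty f(\bar x)$ has a positive multiple in $\operatorname{int}\partial f(\bar x)$.*

*Proof.* Put $F=\partial f(\bar x)$. Since $\operatorname{gr}S=\operatorname{epi}f$, we have $R=N\cup\bigcup_{\lambda>0}\lambda F$ and $F+N\subset F$. The stated alternative says that each $x^*\in\Sigma$ has a positive multiple in $\operatorname{int}F$. This implies $\Sigma\subset\operatorname{int}R$, and Theorem 1 applies.

Conversely, assume $\Sigma\subset\operatorname{int}R$. If $F$ were empty, then $R=N$, $\operatorname{dom}f\ne\{\bar x\}$ and $\bar x\notin\operatorname{int}\operatorname{dom}f$, contrary to (13). So we may fix $p^*\in F$.

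Let $x^*\in\Sigma$ and put $A_k=F-kx^*$. For $w^*\in X^*$ and small $s>0$, we have $x^*+s(w^*-p^*)\in R$. Hence

$$x^*+sw^*\in R+sp^*\subset\bigcup_{\lambda>0}\lambda F.$$

Thus $\mu(x^*+sw^*)\in F$ for some $\mu>0$, and $\mu sw^*\in A_k$ for all $k\ge\mu$. The choice $w^*=0$ shows that $0\in A_k$ for large $k$. It follows that the closed symmetric convex sets $k(A_k\cap(-A_k))$ cover $X^*$. By Baire's theorem, $kx^*\in\operatorname{int}F$ for some $k$. ■

**EXAMPLE 1** In the Euclidean plane let $\bar x=0$. Let $f_1,f_2,f_3$ be the lower semicontinuous hulls of the functions equal to

$$x_1,\qquad\|x\|,\qquad x_2^2/x_1$$

for $x_1>0$ and to $+\infty$ elsewhere. In each case $N=(-\infty,0]\times\{0\}$. The subdifferentials at $0$ are

$$(-\infty,1]\times\{0\},\qquad B_{X^*}+N,\qquad\{p\mid p_1\le-p_2^2/4\}.$$

The thresholds in Theorem 2 are therefore $\infty$, $1$ and $0$. For $f_1$, calmness need not give an error bound, although $f_1$ is linear on its domain. For $f_2$ it always does, but the modulus may increase. For $f_3$ the modulus is always preserved, although $f_3$ is discontinuous at $0$ even relative to its domain.

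**EXAMPLE 2** In $\mathbb R^3$, let $f$ be the lower semicontinuous hull of

$$\max\{x_1^2/(1+x_3)-x_2,\ -x_3\}\qquad(x_3>-1).$$

The unbounded set $\{f\le0\}$ lies in $\operatorname{int}\operatorname{dom}f$, so condition (ii) of Theorem 3 holds. For $C=\{x_3=0\}$ we have $M=\{x\mid x_2\ge x_1^2,\ x_3=0\}$ and $d(\cdot,M)\le\phi$ on $C$. At the points $x=(s,s^2/2,1)$, however, $f(x)=0$ and $d(x,C)=1$, while $d(x,M)\to\infty$ as $s\to\infty$. Thus there is no global error bound.

Finally, let $C,D$ be closed convex sets and $\bar x\in M=C\cap D$. Let $\beta(C,D)$ be the infimum of all $\beta\ge1$ such that $d(x,M)\le\beta\,d(x,D)$ for $x\in C$ near $\bar x$. Let $\gamma(C,D)$ be the infimum of all $\gamma>0$ such that $d(x,M)\le\gamma\max\{d(x,C),d(x,D)\}$ for $x$ near $\bar x$.

**THEOREM 6** *Let $X$ be a Hilbert space with $\dim X\ge2$. Then $\beta(C,D)=\beta(D,C)$. If this number is $1/\sin\theta$ with $0<\theta<\pi/2$, then*

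$$\gamma(C,D)=\frac1{\sin(\theta/2)}.$$

*The same statements hold for the global constants, defined without the words "near $\bar x$".*

*Proof.* Apply Theorem 4 to $S(x)=x-D$ and $\bar y=0$, with $L=1$. For each admissible $\beta$, formula (12) gives

$$d(x,M)^2\le\beta^2\big[d(x,C)^2+d(x,D)^2\big]+2\beta\sqrt{\beta^2-1}\;d(x,C)\,d(x,D)$$

near $\bar x$, or everywhere in the global case. Taking $x\in D$ shows that $\beta(D,C)\le\beta(C,D)$, and symmetry gives equality. Letting $\beta\downarrow1/\sin\theta$ also gives

$$\gamma(C,D)^2\le\frac{2(1+\cos\theta)}{\sin^2\theta}=\frac1{\sin^2(\theta/2)}.$$

For the reverse inequality, fix $\theta'\in(\theta,\pi/2)$. There is $c\in C$, arbitrarily close to $\bar x$ in the local case, whose nearest point $q$ in $D$ satisfies

$$\|c-q\|<d(c,M)\sin\theta'.\tag{18}$$

In particular, the segment $[c,q]$ misses $M$. For $x\in[c,q]$, let $m$ be its nearest point in $M$. Let $\omega_1(x)$ and $\omega_2(x)$ be the angles that $x-m$ makes with $c-m$ and $q-m$. Their sum is the angle between $c-m$ and $q-m$. It is less than $\theta'$, because (18) gives $\|c-q\|<\|c-m\|\sin\theta'$.

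Both angles are continuous in $x$, and $\omega_1(c)=\omega_2(q)=0$. Hence some $x$ has $\omega_1(x)=\omega_2(x)<\theta'/2$. For this $x$, put $x_s=m+s(x-m)$ with $s>0$ small. Then $d(x_s,M)=s\|x-m\|$. Since $[m,c]\subset C$ and $[m,q]\subset D$,

$$\max\{d(x_s,C),d(x_s,D)\}\le s\|x-m\|\sin(\theta'/2).$$

Metric projections are nonexpansive, so $\|x_s-\bar x\|\le\|c-\bar x\|$. Thus $\gamma(C,D)\ge1/\sin(\theta'/2)$. Let $\theta'\downarrow\theta$. ■

**REMARK 4** For subspaces, $\theta$ is the Friedrichs angle and Theorem 6 is classical. For closed sets in Euclidean spaces, Kruger, Luke and Thao (2018) compare the two local constants by estimates that read $\beta\le\gamma\le2\beta+1$ when $\beta>1$. For convex sets, Theorem 6 replaces these estimates by an identity. The value $\beta=1$ must be excluded: it occurs both for coincident lines, where $\gamma=1$, and for perpendicular lines, where $\gamma=\sqrt2$.
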